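# The Limits of Adaptive Step Sizes in the Randomized Kaczmarz Algorithm with Uniform Measurements and Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the mean square error of the relaxed randomized Kaczmarz algorithm can be when each step size may depend on all earlier samples and on the solution itself. The measurement vectors are uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. The noise is independent, bounded and centered, with variance $\sigma^2>0$.

If one rule must serve all horizons $T$, the optimal error is asymptotically $d(d-2)\sigma^2/T$ for $d\ge3$ and $4\sigma^2/(T\log T)$ for $d=2$. Thus the rates $T^{-\theta}$ with $\theta>1$, which Lin and Zhou conjectured to be impossible in general, remain impossible in this model even with adaptivity.

If $T$ is known in advance and the noise has no large atom at zero, the optimal error is $\exp(-\Theta(T^{1/3}))$, $\Theta(T^{-2})$, $\Theta(1/(T\log T))$ and $\Theta(1/T)$ for $d=2$, $d=3$, $d=4$ and $d\ge5$, respectively. For $d\ge3$, an atom above an explicit threshold changes the exponent, which we compute. Every $\theta>1$ then occurs in every dimension $d\ge4$.

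**Keywords:** relaxed randomized Kaczmarz algorithm, adaptive step sizes, lower bounds, online learning, Newtonian potential

## 1. Introduction

Given independent samples $z_t=(\psi_t,\widetilde y_t)$ from a probability measure $\rho$ on $\mathbb S^{d-1}\times\mathbb R$, the relaxed randomized Kaczmarz algorithm computes

$$x_{t+1}=x_t+\eta_t\{\widetilde y_t-\langle\psi_t,x_t\rangle\}\psi_t,\qquad t=1,2,\dots \tag{1}$$

We write $M_T=\mathbb E\|x_{T+1}-x^*\|^2$, where $x^*$ is a least squares solution. With $\eta_t\equiv1$, this error decays exponentially for consistent systems (Strohmer and Vershynin, 2009), while noise prevents convergence (Needell, 2010).

Lin and Zhou (2015) characterized the deterministic step sizes for which $M_T\to0$ under noise. They obtained the rate $O(T^{-1}\log T)$ and proved $\sum_T\sqrt{M_T}=\infty$, which excludes $O(T^{-\theta})$ for $\theta>2$. They conjectured that $1<\theta\le2$ is also impossible for general $\rho$, and suggested that a condition on the noise might allow it.

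For deterministic step sizes the question has an elementary answer, recalled in Section 3. For uniform measurement vectors even the optimal schedule is known, and its error is asymptotic to $d^2\sigma^2/T$ (Marshall and Mickelin, 2022). In that model the error of a schedule depends on the noise only through its variance. A finer noise condition can therefore matter only if the step sizes react to the samples.

**Definition 1** *An adaptive rule is a sequence of step sizes $\eta_t\in[0,2]$ in which $\eta_t$ is a measurable function of $z_1,\dots,z_{t-1}$ and of an independent random seed. These functions may depend on $x_1$ and $\rho$, and hence on $x^*$.*

This class contains every schedule, every method that tunes the step from past residuals, and every idealized rule that uses the current error. A zero step skips a sample.

We find the best error achievable in this class in two situations. When one rule is used for all $T$, we obtain the sharp constant. When the rule is designed for a given $T$, the answer depends strongly on the dimension and on the fraction of exact equations. Our constructions show that the lower bounds cannot be improved. They are not proposed as practical solvers.

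## 2. Main Results

All our theorems concern the following model.

**Standing assumption.** *We have $d\ge2$ and $x_1\ne x^*$. The vector $\psi$ is uniform on $\mathbb S^{d-1}$, and $\widetilde y=\langle x^*,\psi\rangle+\xi$. The noise $\xi$ is bounded and independent of $\psi$, with $\mathbb E\xi=0$ and $\mathbb E\xi^2=\sigma^2>0$.*

The first theorem, proved in Section 5, treats an unknown horizon. For $T\ge2$ put

$$\omega_T=\begin{cases}4\sigma^2/(T\log T),&d=2,\\ d(d-2)\sigma^2/T,&d\ge3.\end{cases}$$

**Theorem 2** *Under the standing assumption, every adaptive rule satisfies*

$$\liminf_{T\to\infty}\frac{\sum_{n=2}^TM_n}{\sum_{n=2}^T\omega_n}\ge1. \tag{2}$$

*In particular $\sum_TM_T=\infty$, so $M_T=O(T^{-\theta})$ fails for every $\theta>1$. The constant is sharp:*

$$\inf_{\text{adaptive rules}}\ \limsup_{T\to\infty}\frac{M_T}{\omega_T}=1. \tag{3}$$

For $d\ge3$, complete knowledge of the past and of the solution therefore improves on the best schedule by exactly the factor $(d-2)/d$.

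For a known horizon, let $V_T$ be the infimum of $M_T$ over adaptive rules. By continuity, $V_T$ is unchanged if zero steps are forbidden. Set

$$q=\mathbb P(\xi=0),\qquad q_3=\frac2\pi,\qquad q_d=\frac{d-3}{d-2}\quad(d\ge4).$$

The next two theorems are proved in Section 6. The symbol $\asymp$ means that the ratio stays between positive constants for large $T$. These constants may depend on $d$, the law of $\xi$ and $\|x_1-x^*\|$.

**Theorem 3** *Under the standing assumption, if $d=2$ then $\log(1/V_T)\asymp T^{1/3}$. If $d\ge3$ and $q<q_d$, then*

$$V_T\asymp\begin{cases}T^{-2},&d=3,\\ (T\log T)^{-1},&d=4,\\ T^{-1},&d\ge5.\end{cases}$$

To describe the remaining noise distributions, define

$$m(p)=\frac{\int_0^\pi\sin^{d-2-p}\varphi\,d\varphi}{\int_0^\pi\sin^{d-2}\varphi\,d\varphi},\qquad 0\le p<d-1.$$

This function increases continuously from $1$ to $\infty$. For $d\ge3$, direct integration gives $q_d\,m(\min\{d-2,2\})=1$.

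**Theorem 4** *Under the standing assumption, let $d\ge3$ and $q\ge q_d$, and let $p_q$ solve $q\,m(p_q)=1$. Then*

$$V_T=T^{-2/p_q+o(1)}.$$

*If $q>q_d$ and $0$ is an isolated point of the support of $\xi$, then $V_T\asymp T^{-2/p_q}$.*

**Example 1** *For noise with a bounded support and a density, the optimal errors are as follows. The column for schedules is due to Marshall and Mickelin (2022).*

| Dimension | Schedule | Adaptive, $T$ unknown | Adaptive, $T$ known |
|---|---|---|---|
| $2$ | $4\sigma^2/T$ | $4\sigma^2/(T\log T)$ | $\exp(-\Theta(T^{1/3}))$ |
| $3$ | $9\sigma^2/T$ | $3\sigma^2/T$ | $\Theta(T^{-2})$ |
| $4$ | $16\sigma^2/T$ | $8\sigma^2/T$ | $\Theta(1/(T\log T))$ |
| $d\ge5$ | $d^2\sigma^2/T$ | $d(d-2)\sigma^2/T$ | $\Theta(1/T)$ |

**Example 2** *Let $d\ge4$ and $\theta>1$. If $\xi$ is symmetric on $\{-1,0,1\}$ with $q=1/m(2/\theta)$, then $V_T\asymp T^{-\theta}$. So each exponent in the question of Lin and Zhou is the exact known-horizon exponent of some noise.*

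## 3. Connections to Learning Theory

We first recall the deterministic case, for general $\rho$ with minimal least squares risk $\mathcal E>0$. Inequality (20) of Lin and Zhou (2015) gives

$$M_n\ge(1-\eta_n)^2M_{n-1}+\eta_n^2\mathcal E\ge\frac{M_{n-1}\mathcal E}{M_{n-1}+\mathcal E}.$$

Hence $1/M_T\le1/M_0+T/\mathcal E$ when $M_0>0$. We claim no novelty for this observation. Optimizing such recursions is the method of Marshall and Mickelin (2022), which Whiting (2026) extended to inconsistent systems. The argument fails for adaptive rules, because the last expression is concave in $M_{n-1}$ and Jensen's inequality points the wrong way.

Steps that minimize the next expected error appear in Schaul et al. (2012). The steps of Zeng et al. (2023) use the current row and the full residual of a finite system, so they fall outside Definition 1. Gaps between known and unknown horizons have been proved for deterministic schedules (Ge et al., 2019; Kornowski and Shamir, 2026). Those gaps are condition-number or logarithmic factors, whereas here the power of $T$ can change.

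Statistical lower bounds do not yield our results, since an adaptive rule may know $x^*$. When $q>0$, the rule can even obtain this knowledge from the data.

**Proposition 5** *Under the standing assumption, if $q>0$, then the upper bounds in Theorems 2–4 hold for rules that use the law of $\xi$ but not $x^*$.*

**Proof** Take zero steps and read the samples in blocks of $d+1$ equations. Condition on the noise in a block. If it is not identically zero, the determinant with rows $(\psi_j^{\mathsf T},\xi_j)$ is a nonzero real analytic function on a connected product of spheres. The block is then almost surely inconsistent.

The first consistent block therefore reveals $x^*$, at a time $\tau$ with $\mathbb P(\tau>n)\le Ce^{-cn}$. Start the original rule at that time. For a known horizon, use the rule for $\lfloor T/2\rfloor$ if $\tau\le T/2$, and otherwise never move. For an unknown horizon, the resulting error is at most $\max_{0\le j\le\sqrt T}M_{T-j}+Ce^{-c\sqrt T}$. ■

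Our proofs use Lyapunov functions and a moment method in the style of Lamperti (1962). The rule in Section 5.2 is suggested by conditioning Brownian motion to reach the origin (Doob, 1957). The role of $d-2$ recalls the link between admissibility and recurrence found by Brown (1971). Steering a walk to a target at a given time has been studied for other control models (Alexander, 2013; Gurel-Gurevich et al., 2013; Armstrong and Zeitouni, 2014). In (1), a single scalar controls both the contraction and the noise.

## 4. One-Step Estimates

By rescaling, assume $\operatorname{ess\,sup}|\xi|=1$. Then $\beta:=\mathbb P(|\xi|\ge1/2)>0$. Put $R_n=\|x_{n+1}-x^*\|$, so that $M_n=\mathbb ER_n^2$. Positive constants $c,C$ may depend on the model and on parameters already fixed. "Small $R$" means $R$ below such a constant.

Condition on the past, and consider a step of size $\eta$ from a residual $r=x_t-x^*$ of norm $R>0$. Let $R_+$ be the next norm and $\varphi$ the angle between $r$ and $\psi$. This angle is independent of $\xi$ and has density proportional to $\sin^{d-2}\varphi$. Write

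$$s=\log\frac1R,\qquad \Delta=\log\frac R{R_+},\qquad a=\frac\eta R,\qquad w=a(\xi-R\cos\varphi).$$

From (1),

$$R_+^2=R^2|1+we^{i\varphi}|^2=R^2\sin^2\varphi+\big((1-\eta)R\cos\varphi+\eta\xi\big)^2. \tag{4}$$

Since $\mathbb E\cos^2\varphi=1/d$ and $|1-\eta|\le1$, it follows that

$$\mathbb ER_+^2=\Big(1-\frac{\eta(2-\eta)}d\Big)R^2+\eta^2\sigma^2, \tag{5}$$

$$R_+\ge R\sin\varphi,\qquad R_+\ge\|(1-\eta)r+\eta\xi\psi\|. \tag{6}$$

In particular, $R_n>0$ almost surely and $\mathbb ER_+^{-p}\le m(p)R^{-p}$. Also $\Delta\le X:=-\log\sin\varphi$, and $X\ge0$ has all moments.

We regard a function $F$ of the error as a function of $R$, $R^2$ or $s$, as convenient, and $F'$ is its derivative in $s$. We write $F_n$ for its value at $R_n$ and $\mathcal LF=\mathbb EF(R_+)-F(R)$ for its drift. The central function is the Newtonian potential $\Phi$:

$$\Phi=\begin{cases}s,&d=2,\\ e^{(d-2)s},&d\ge3,\end{cases}\qquad\quad \ell:=\frac\Phi{\Phi'}=\begin{cases}s,&d=2,\\ 1/(d-2),&d\ge3.\end{cases}$$

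**Lemma 6** *Let $R\le1$ and $a\le1/4$. Then $R/2\le R_+\le3R/2$, and for $F\in C^3$,*

$$\mathcal LF=\frac{aR}dF'+\frac{\sigma^2a^2}{2d}\big(F''-(d-2)F'\big)+O\big(a^2(a+R)N_F\big), \tag{7}$$

*where $N_F$ is the maximum of $|F'|+|F''|+|F'''|$ on $[s-1,s+1]$. If $F=g(\Phi)$, then $F''-(d-2)F'=g''(\Phi)\Phi'^2$.*

**Proof** We have $|w|\le2a\le1/2$. So (4) gives the bounds on $R_+$ and the expansion $\Delta=-w\cos\varphi+\frac12w^2\cos2\varphi+O(a^3)$. Consequently

$$\mathbb E\Delta=\frac{aR}d-\frac{(d-2)\sigma^2a^2}{2d}+O(a^2(a+R)),\qquad \mathbb E\Delta^2=\frac{\sigma^2a^2}d+O(a^2(a+R)).$$

Taylor's formula yields (7). The last claim follows from $\Phi''=(d-2)\Phi'$. ■

A lower bound must also cover steps much larger than the error. For these we use Newton's theorem: for $v\ne0$ and $t\in\mathbb R$, the mean of the potential over the points $v+t\psi$ equals its value at radius $\max\{\|v\|,|t|\}$.

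**Lemma 7** *There are constants $B\ge1$ and $\eta_0>0$, with $\eta_0=2$ if $d=2$, for which the following holds. Put $b=\min\{a,1\}$. Put $Y=R_+^{2-d}$ if $d\ge3$, and $Y=s+\max\{\Delta,-B\}$ if $d=2$.*

*(a) For small $R$ and $\eta\le\eta_0$,*

$$\mathbb EY\le\Phi+C\Phi'bR,\qquad \mathbb P(Y\le\Phi-c\Phi'b)\ge c.$$

*If $d=2$, then also $\mathbb E(Y-s)^2\le C$.*

*(b) Let $g$ be nondecreasing, and suppose that on $(0,\infty)$ it is $C^2$ with $g''<0$ and $|g''|$ nonincreasing. For small $R$ and $\eta\le\eta_0$,*

$$\mathcal Lg(\Phi)\le Cg'(\Phi)\Phi'bR-c|g''(\Phi)|\Phi'^2b^2\le CR^2\frac{g'(\Phi)^2}{|g''(\Phi)|}. \tag{8}$$

*(c) If $d\ge3$, $0<p\le d-2$, $\kappa>0$ and $\eta\ge\eta_0$, then*

$$\mathbb ER_+^{-p}\le\mathbb P(|\xi|<\kappa)\,m(p)R^{-p}+(\eta_0\kappa)^{-p}. \tag{9}$$

**Proof** (a) The event $A=\{|\xi|\ge1/2,\ \operatorname{sgn}(\xi)\cos\varphi\ge1/2\}$ has a fixed positive probability. For $R\le1/4$ we have $w\cos\varphi\ge a/8$ on $A$, so

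$$\Delta\le-\tfrac12\log(1+a/4)\le-b/10\quad\text{on }A. \tag{10}$$

This proves the probability bound.

Let $d\ge3$. By (6) and Newton's theorem,

$$\mathbb E[R_+^{2-d}\mid\xi]\le\max\{|1-\eta|R,\ \eta|\xi|\}^{2-d}. \tag{11}$$

Choose $\eta_0\in(0,1/2)$ with $(1-\beta)(1-\eta_0)^{2-d}+\beta2^{2-d}\le1$. If $a\ge4$, then $\eta|\xi|\ge2R$ with probability at least $\beta$, so $\mathbb EY\le\Phi$. If $a<4$, then $\eta\le4bR$, so $\mathbb EY\le(1-\eta)^{2-d}\Phi\le(1+CbR)\Phi$.

Let $d=2$. Choose $a_1\ge1$ with $\frac12\mathbb P(A)\log(1+a_1/4)\ge\mathbb EX$, and set $B=\log(1+2a_1)$. If $a\ge a_1$, then (10) and $\Delta\le X$ give $\mathbb EY\le s$. If $a<a_1$, then $\Delta\ge-B$ by (4), and $\eta\le1/2$ for small $R$. In this case (6) and Newton's theorem give

$$\mathbb EY-s=\mathbb E\Delta\le-\log(1-\eta)\le2a_1bR.$$

The second moment is bounded because $-B\le Y-s\le X$.

(b) For small $R$, the variable $Y$ is positive and is at least the next value of $\Phi$. Moreover,

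$$g(Y)\le g(\Phi)+g'(\Phi)(Y-\Phi)-\tfrac12|g''(\Phi)|\max\{\Phi-Y,0\}^2.$$

Take expectations and use (a). Maximizing over $b$ gives the second inequality.

(c) On $\{|\xi|<\kappa\}$ use $R_+\ge R\sin\varphi$. On the complement use (11) and Jensen's inequality. ■

Our constructions need a careful choice of step only near the solution. Call $F$ *regular* if, for large $s$, it is smooth with $F'>0$ and $F''+2F'\ge0$. As a function of $u=R^2$, it is then convex and strictly decreasing on some interval $(0,u_0]$. We always continue it beyond $u_0$ by its tangent line.

Given a formula $\eta(R)\le R/4$ for small $R$, its *completion* uses that formula for $R<R_*$ and the constant step $\eta_*=R_*^2/(2d)$ for $R\ge R_*$. The threshold $R_*\le\min\{1,\sqrt{u_0}/2\}$ may be taken as small as needed.

**Lemma 8** *Under a completed rule, $R_+\ge R/2$ always. If $F$ is regular, its continuation does not affect $\mathcal LF$ for $R<R_*$, and $\mathcal LF\ge cR^2$ for $R\ge R_*$.*

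**Proof** For $R<R_*$ apply Lemma 6. For $R\ge R_*$ we have $R_+\ge R-\eta_*(1+R)\ge R/2$, and (5) gives $\mathbb ER_+^2\le R^2-\eta_*R^2/(2d)$. As a function of $R^2$, the continued $F$ is convex with slope at most a negative constant. Jensen's inequality finishes the proof. ■

## 5. Rates for an Unknown Horizon

### 5.1 The Lower Bound

We construct a function that grows like $\log\Phi$ and whose drift is at most a sharp multiple of $R^2$, whatever the step size.

**Proof of (2)** If $d=2$, take $\gamma=1/2$. If $d\ge3$, take $\gamma\in(0,1)$ so small that $(1-\beta)\,m(\gamma(d-2))<1$. Interpret $y^\gamma$ as $0$ for $y\le0$. For $0<\delta\le1$ put

$$F=g(\Phi),\qquad g(y)=\log(1+\delta y^\gamma).$$

We claim that for each $\varepsilon>0$ there is a $\delta$ such that

$$\mathcal LF\le\frac{(1+\varepsilon)\gamma}{2d\sigma^2}R^2\qquad\text{for all }R>0,\ \eta\in[0,2]. \tag{12}$$

*Small error and large step.* Apply the first inequality of (8) to $y^\gamma$. It gives a constant $K$ such that $\mathcal L\Phi^\gamma\le0$ when $R$ is small, $a\ge KR\ell$ and $\eta\le\eta_0$. Here we used that $KR\ell<1$ for small $R$. For $\eta>\eta_0$, the same conclusion follows from (9) with $\kappa=1/2$ and $p=\gamma(d-2)$. By Jensen's inequality, $\mathcal LF\le0$ in both cases, for every $\delta$.

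*Small error and small step.* Let $a<KR\ell$. With $x=\delta y^\gamma/(1+\delta y^\gamma)$ we have $yg'=\gamma x$ and $y^2g''=-\gamma x(1-\gamma+\gamma x)$. Therefore

$$\frac{g'^2}{|g''|}=\frac{\gamma x}{1-\gamma+\gamma x}\le\gamma.$$

The function $F$ is the composition of $\log(1+e^t)$ with $t=\log\delta+\gamma\log\Phi$. Hence $N_F\le C$ for $s\ge2$, uniformly in $\delta$. Maximizing the two main terms of (7) over $a$ gives

$$\mathcal LF\le\frac{\gamma R^2}{2d\sigma^2}+O(R^3\ell^3).$$

Thus (12) holds for $R\le R_\varepsilon$, where $R_\varepsilon<1$ does not depend on $\delta$.

*Large error.* For $R>R_\varepsilon$, the bounds $F\ge0$ and $\Delta\le X$ give

$$\mathcal LF\le\delta\,\mathbb E\,\Phi\big(\log(1/R_\varepsilon)+X\big)^\gamma.$$

The expectation is finite, so (12) holds once $\delta$ is small enough.

Summing (12), we find that every adaptive rule satisfies

$$\sum_{j=0}^{n-1}M_j\ge\frac{2d\sigma^2}{(1+\varepsilon)\gamma}\,(\mathbb EF_n-F_0). \tag{13}$$

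Let $S_T=2d\sigma^2\log\Phi(\frac12\log T)$, which is asymptotic to $\sum_{n=2}^T\omega_n$. It suffices to consider those $T$ with $\sum_{n=2}^TM_n\le S_T$. For such $T$, some $n\le T$ has $M_n\le C(\log T)/T$. By Markov's inequality, $\log(1/R_n)\ge\frac12\log T-\log\log T$ with probability $1-O(1/\log T)$. Hence

$$\mathbb EF_n\ge(1-o(1))\frac{\gamma S_T}{2d\sigma^2}.$$

Insert this in (13), then let $T\to\infty$ and $\varepsilon\to0$. ■

### 5.2 A Nearly Optimal Rule

The maximization above suggests the completion of

$$\eta=R^2\ell/\sigma^2. \tag{14}$$

For this rule, (7) reads

$$\mathcal Lg(\Phi)=\frac{R^2}{d\sigma^2}\Big(\Phi g'(\Phi)+\tfrac12\Phi^2g''(\Phi)\Big)+O\big(R^3\ell^3N_{g(\Phi)}\big).$$

The functions $G=\log\Phi$ and $\widetilde G=-\Phi^{-1/d}$ are regular. As $R\to0$,

$$\mathcal LG=\frac{(1+o(1))R^2}{2d\sigma^2},\qquad \mathcal L\widetilde G=\frac{R^2\Phi^{-1/d}}{d\sigma^2}\Big(\frac{d-1}{2d^2}+o(1)\Big).$$

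Fix $\varepsilon\in(0,1)$. Choose $R_*$ so small that $(1+\varepsilon)2d\sigma^2\mathcal LG\ge R^2$ and $\mathcal L\widetilde G\ge0$ for $R<R_*$. By Lemma 8, for $K$ large the function $F=(1+\varepsilon)2d\sigma^2G+K\widetilde G$ satisfies

$$\mathcal LF\ge R^2\qquad\text{for all }R>0. \tag{15}$$

Put $Z=(R\ell)^{-2}$ for $R\le R_*$, and keep $Z$ constant for $R\ge R_*$. With $R_*$ small, $Z$ is nonincreasing in $R$ and $Z\ge e$.

**Lemma 9** *Under the completion of (14), $d\sigma^2Z_n/n$ converges in law to $\chi^2_d$. Moreover, for $n\ge2$,*

$$\mathbb EZ_n\le Cn,\qquad \sum_{j\le n}M_j\le C\log n,\qquad \sum_{j\le n}\mathbb EZ_j^{-1/2}\le C\sqrt n. \tag{16}$$

**Proof** For small $R$ we have $\sigma^2a^2=1/(\sigma^2Z)$ and $aR=1/(\sigma^2Z\ell)$. As $R\to0$, we also have $1/\ell\to d-2$, $(Z^k)'\sim2kZ^k$ and $(Z^k)''\sim4k^2Z^k$. So (7) gives, for every real $k>0$,

$$\mathcal LZ^k=\Big(\frac{k(2k+d-2)}{d\sigma^2}+o(1)\Big)Z^{k-1}\qquad\text{as }Z\to\infty. \tag{17}$$

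This drift is bounded on bounded sets of $Z$, because $R_+\ge R/2$.

Taking $k=1$ proves the first bound in (16). The second follows from (15), the inequality $F\le C\log Z$ and Jensen's inequality. It implies $\sum_{j\le n}\mathbb P(Z_j\le z)=O(\log n)$ for each fixed $z$, since $Z\le z$ keeps $R$ away from zero. Summing (17) with $k=1/2$ now gives

$$\sum_{j<n}\mathbb EZ_j^{-1/2}\le C\big(\mathbb EZ_n^{1/2}+\log n\big),$$

which proves the third bound. Summing (17) for $k=1,2,\dots$ gives, by induction,

$$\mathbb E(d\sigma^2Z_n/n)^k\to d(d+2)\cdots(d+2k-2).$$

These are the moments of $\chi_d^2$, and they determine its law. ■

### 5.3 The Upper Bound

Inequality (15) controls sums of errors. To control each single error, we run the rule at a slightly reduced random speed.

**Proof of (3)** By (2), the infimum is at least one.

For the converse, let the seed $U$ have a $C^1$ density $\nu$ with compact support in $(1-\varepsilon,1)$. At time $t$, follow the completion of (14) if $\lfloor Ut\rfloor>\lfloor U(t-1)\rfloor$, and otherwise take a zero step. The error of this rule is $\widetilde M_T=\sum_n\pi_nM_n$. Here $\pi_n=\mathbb P(\lfloor UT\rfloor=n)$, and $M_n$ refers to the rule at full speed.

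For $R<R_*$ write $F=J(\log Z)$. Since $F'\sim(1+\varepsilon)2d\sigma^2/\ell$ and $(\log Z)'\to2$, as $z\to\infty$ we have

$$J'(z)\sim(1+\varepsilon)\begin{cases}4\sigma^2/z,&d=2,\\ d(d-2)\sigma^2,&d\ge3.\end{cases} \tag{18}$$

In particular $J'(\log T)\sim(1+\varepsilon)T\omega_T$. Put

$$W_n=\frac{F_n-J(\log T)}{J'(\log T)},$$

and let $N$ be independent and uniform on $\{1,\dots,T\}$.

By (15), $M_n\le\mathbb EF_{n+1}-\mathbb EF_n$. The differences $\pi_{n-1}-\pi_n$ sum to zero and equal $-T^{-2}(\nu'(n/T)+o(1))$ uniformly in $n$. For large $T$ they vanish outside $1\le n\le T$. Summation by parts therefore yields

$$\frac{T\widetilde M_T}{J'(\log T)}\le-\mathbb E\big[(\nu'(N/T)+o(1))W_N\big]. \tag{19}$$

By Lemma 9 and (18), the pair $(N/T,W_N)$ converges in law to $\big(x,\ \log x+\log(\chi^2_d/(d\sigma^2))\big)$, where $x$ is uniform on $(0,1)$ and independent of $\chi_d^2$.

We check that $W_N$ is uniformly integrable. On $\{R_N<R_*\}$,

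$$|W_N|\le C\big(1+\log^2(Z_N/T)\big).$$

Indeed, if $\log Z_N\ge\frac12\log T$, then (18) gives $|W_N|\le C|\log(Z_N/T)|$. Otherwise, use $J'\le C$ and $1/J'(\log T)\le C\log T\le2C|\log(Z_N/T)|$. On this event it follows that $W_N^2\le C\big(Z_N/T+(T/Z_N)^{1/2}\big)$, and the right side has bounded mean by (16).

On $\{R_N\ge R_*\}$ we have $|W_N|\le CR_N^2\log^2T$. By (16), this bound has mean $O(T^{-1}\log^3T)$. Uniform integrability follows.

The right side of (19) therefore tends to

$$-\int\nu'(x)\log x\,dx=\int\frac{\nu(x)}x\,dx\le\frac1{1-\varepsilon}.$$

Thus $\limsup_T\widetilde M_T/\omega_T\le(1+\varepsilon)/(1-\varepsilon)$. Since $\varepsilon$ is arbitrary, Theorem 2 is proved. ■

## 6. Rates for a Known Horizon

With a known horizon, a rule can keep the iterate moving until it happens to pass very close to $x^*$, and then stop. We first bound what any rule can achieve, and then show that this strategy matches the bounds.

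### 6.1 Lower Bounds

**Proof of the lower bounds in Theorems 3 and 4 for $d\ge3$** Call $p\in(0,\min\{d-2,2\}]$ *admissible* if $\mathbb P(|\xi|<\kappa)\,m(p)\le1$ for some $\kappa>0$. For an admissible $p$, put $G=R^{-p}$, except that for $(d,p)=(4,2)$ put

$$G=g(R^{-2}),\qquad g(y)=\int_0^y\frac{dv}{\log(e+v)}.$$

We claim that $\mathcal LG\le C$ for all $R$ and $\eta$.

If $R$ is bounded away from zero, this follows from $0\le G\le R^{-p}$ and $\mathbb ER_+^{-p}\le m(p)R^{-p}$. If $\eta\ge\eta_0$, then (9) gives $\mathbb ER_+^{-p}\le R^{-p}+C$. This also suffices in the exceptional case, since $g$ is concave, increasing and $1$-Lipschitz. For small $R$ and $\eta\le\eta_0$ there are three cases.

- If $p<d-2$, then (8) applied to $y^{p/(d-2)}$ gives $\mathcal LG\le CR^{2-p}\le C$.
- If $(d,p)=(3,1)$, then Lemma 7(a) gives $\mathcal LG\le C\Phi'R=C$.
- If $(d,p)=(4,2)$, then $|g''(y)|=1/\big((e+y)\log^2(e+y)\big)$ and $g'^2/|g''|=e+y$. So (8) gives $\mathcal LG\le CR^2(e+R^{-2})\le C$.

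Hence $\mathbb EG_T\le CT$ for every rule, and $G_T\le2CT$ with probability at least $1/2$. This gives $V_T\ge cT^{-2/p}$ outside the exceptional case. In that case, $g(y)\ge y/\log(e+y)$ gives $V_T\ge c/(T\log T)$.

Finally, $\mathbb P(|\xi|<\kappa)\downarrow q$ as $\kappa\downarrow0$. If $q<q_d$, then $p=\min\{d-2,2\}$ is admissible. If $q\ge q_d$, then every $p<p_q$ is admissible, and so is $p_q$ when $0$ is isolated in the support. Since $q>q_d$ implies $p_q<2$, the exceptional case does not arise in the last assertion of Theorem 4. ■

**Proof of the lower bound on $V_T$ for $d=2$** Fix a nonincreasing $C^2$ function $\zeta$ that equals $1$ on $(-\infty,1]$, vanishes on $[4,\infty)$, is convex on $[2,\infty)$, and has $\zeta(3)>0$. For large $L$ put $G=\zeta(s/L)$. We claim that for every $s$ and $\eta$,

$$\mathcal LG\ge-CL^{-2}G-Ce^{-3L}, \tag{20}$$

with $C$ independent of $L$.

If $s\le L/2$, then $G=1$ and $\mathcal LG\ge-\mathbb P(X>L/2)\ge-CL^{-2}$.

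If $s>L/2$, then Lemma 7(a) applies, and the next value of $G$ is at least $\zeta(Y/L)$. For $s\le3L$, Taylor's formula gives $\mathcal LG\ge-Ce^{-L/2}-CL^{-2}$, while $G\ge\zeta(3)$. For $s>3L$ we have $Y\ge s-B\ge2L$, so convexity gives

$$\mathcal LG\ge L^{-1}\zeta'(s/L)(\mathbb EY-s)\ge-Ce^{-3L}.$$

This proves (20).

Take $L=KT^{1/3}$ with $K^3\ge2C$. For large $T$ we have $G_0=1$, and iterating (20) gives

$$\mathbb EG_T\ge(1-CL^{-2})^T-CTe^{-3L}\ge\tfrac12e^{-L}.$$

Since $R^2\ge e^{-8L}G$, we conclude that $V_T\ge\frac12e^{-9L}$. ■

### 6.2 Waiting for a Small Error

**Lemma 10** *Let the step $\eta(R)\in[0,1]$ be a fixed function of the error, bounded away from zero for $R\ge1$. Suppose that $F\ge-C(1+R^2)$ and $\mathcal LF\ge c(1+R^2)$ for all $R$. Suppose also that for each small $h>0$ there is $H(h)\ge1$ with*

$$F(R)\le H(h),\qquad \mathbb E[F(R_+);R_+\le h]\le H(h)\,\mathbb P(R_+\le h)\qquad\text{for all }R>h. \tag{21}$$

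*Let $\tau$ be the first $n\ge0$ with $R_n\le h$. Then, with $C$ independent of $R_0$, $h$ and $n\ge1$,*

$$\mathbb E[1+R_n^2;\ \tau>n]\le\frac{CH(h)}n\,(1+R_0^2). \tag{22}$$

**Proof** We may assume $R_0>h$. Summing the drift up to time $n\wedge\tau$ and using (21), we obtain

$$c\sum_{j<n}\mathbb E[1+R_j^2;\ \tau>j]\le\mathbb EF_{n\wedge\tau}-F_0\le H(h)+C(1+R_0^2).$$

By (5), $\mathbb ER_+^2\le(1-c)R^2+C$. So for $j\le n$, the conditional mean of $1+R_n^2$ given the first $j$ samples is at most $C(1+R_j^2)$. Since $\{\tau>n\}\subset\{\tau>j\}$, each of the $n$ summands is at least a constant times the left side of (22). ■

For a completed rule and a regular $F$, Lemma 8 reduces these hypotheses to the condition $\mathcal LF\ge c$ for small $R$. We may then take $H(h)$ to be the value of $F$ at $R=h/2$. We use three completed rules, and one further rule for noise with an atom.

**Dimension two.** Take $\eta=R/4$ and $F=s^2$. By (4), $\Delta=-\log|1+\xi e^{i\varphi}/4|+O(R)$, and the logarithm has mean zero by the mean value property. By (10), $\mathbb E\Delta^2\ge c$. Thus $\mathcal LF=2s\,\mathbb E\Delta+\mathbb E\Delta^2\ge c/2$ for small $R$, and $H(h)\le C\log^2(1/h)$.

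**Dimension three.** Take $\eta=R^{7/5}$ and $F=e^s-e^{4s/5}$. Then $a=R^{2/5}$ and $F''-F'=\frac4{25}R^{-4/5}$. By (7),

$$\mathcal LF=\frac{2\sigma^2}{75}+O(R^{1/5}),\qquad H(h)\le\frac Ch.$$

**Dimension four.** Take $\eta=R^2s/\sigma^2$ and $F=e^{2s}/s$. Then $F'\sim2e^{2s}/s$ and $F''-2F'\sim-2e^{2s}/s^2$. The remainder in (7) is $O(Rs^2)$, so

$$\mathcal LF=\frac1{2\sigma^2}-\frac1{4\sigma^2}+o(1),\qquad H(h)\le\frac C{h^2\log(1/h)}.$$

**An atom at zero.** In the setting of Theorem 4, take $\eta\equiv1$, $p=p_q$ and $F=R^{-p}-\lambda R^2$. Now $R_+^2=R^2\sin^2\varphi+\xi^2$. Splitting according to whether $\xi=0$, and using $q\,m(p)=1$, we get

$$\mathcal LF\ge(1-q)(1+R^2)^{-p/2}+\lambda(R^2/d-\sigma^2)\ge c(1+R^2)$$

for a sufficiently small $\lambda>0$.

We verify (21) with $H(h)=Ch^{-p}$, conditionally on $\xi$. If $|\xi|\ge h/2$, then $R_+\ge h/2$ and the claim is immediate. Otherwise put $x=h/R<1$, so that

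$$\{\sin\varphi\le x/2\}\subset\{R_+\le h\}\subset\{\sin\varphi\le x\}.$$

The first event has probability at least $cx^{d-1}$. Since $p<d-1$,

$$\mathbb E[(R\sin\varphi)^{-p};\ \sin\varphi\le x]\le CR^{-p}x^{d-1-p}=Ch^{-p}x^{d-1}.$$

Together these give (21).

### 6.3 Upper Bounds

**Proof of the upper bounds in Theorems 3 and 4** For $d\ge5$, a schedule suffices in Theorem 3. By (5), the choice $\eta_{n+1}=M_n/(M_n+d\sigma^2)$ gives

$$M_{n+1}=M_n-\frac{M_n^2}{d(M_n+d\sigma^2)},$$

and hence $M_T\sim d^2\sigma^2/T$.

For $d=2$, run the rule of Section 6.2 until $R\le h:=\exp(-T^{1/3})$, and take zero steps afterwards. On a block of $\lceil KT^{2/3}\rceil$ steps, with $K$ large, the factor $CH(h)/n$ in (22) is at most $1/2$. Applying the Markov property to successive blocks gives

$$M_T\le h^2+C\,2^{-cT^{1/3}}.$$

In the three remaining cases, let $v(n)$ denote the claimed rate: $n^{-2}$, $(n\log n)^{-1}$ or $n^{-2/p_q}$. We enlarge the target as the deadline approaches.

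Fix $\theta$ such that $v(n)\le C(T/n)^\theta v(T)$ for $2\le n\le T$, and put $\delta=2^{-\theta-1}$. By the bounds on $H$ in Section 6.2, there are $K$ and $n_*\ge2$ with the following property. For $n\ge n_*$ and $h^2=Kv(n)$, the factor $CH(h)/n$ in (22) is at most $\delta$.

Run the corresponding rule in consecutive stages of lengths $n_k=\lfloor T2^{-k}\rfloor$, for $k=1,\dots,k_*$, where $k_*$ is the last index with $n_k\ge n_*$. The total length is at most $T$, and $2^{k_*}\asymp T$. In stage $k$, stop permanently as soon as $R^2\le Kv(n_k)$. Stop in any case after the last stage.

By (22) and the Markov property, the mean of $1+R^2$ at the end of stage $k$, restricted to the event that no target has yet been reached, is at most $\delta^k(1+R_0^2)$. Therefore

$$M_T\le C\sum_{k=1}^{k_*}\delta^{k-1}v(n_k)+C\delta^{k_*}\le Cv(T)\sum_{k\ge1}2^{-k}+CT^{-\theta-1}\le Cv(T).$$

Together with Section 6.1, this proves Theorems 3 and 4. ■

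## 7. Discussions

In the model studied here, the two parts of the conjecture of Lin and Zhou hold in different regimes. No single rule achieves $T^{-\theta}$ with $\theta>1$ at all horizons, whatever the bounded noise and however much the rule knows. At a prescribed horizon such rates are always available for $d=2$ and $d=3$. For $d\ge4$ they are available exactly under the noise condition

$$\mathbb P(\xi\ne0)<\frac1{d-2}.$$

Since the rule may depend on $T$, these examples do not contradict the conjecture as stated for one step size sequence.

We have not determined the leading constants in Theorem 3, or the logarithmic factors at $q=q_d$. Rotation invariance is used in Lemma 7, and boundedness of the noise is used throughout. The corresponding rates for other measurement distributions and for unbounded noise are left open.
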